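# Tangent sets and optimum problems for lower semicontinuous set-valued constraints without interior points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf Q$ be the set of continuous selections of a lower semicontinuous map $Q$ with nonempty closed convex images on a compact metric space. For images in $\mathbf R^r$ with nonempty interior, Páles and Zeidan described the second-order tangent sets of $\mathbf Q$ by an explicit function $\sigma$. We treat arbitrary images in $\mathbf R^r$, uniformly compactly epi-Lipschitzian images in a separable Banach space, and tangent sets of every order. Let $c$ be the largest jump of the codimension of $Q(t)$. The tangent set is nonempty if and only if the $c$th iterate of the Páles–Zeidan regularization of $\sigma$ omits the value $-\infty$, and the next iterate then gives its support function. In general neither number can be lowered. The original test $\sigma>-\infty$ is valid at all points and in all tangent directions exactly when $\mathbf Q$ has a relative interior point. When $\sigma>-\infty$ and the linearized constraints satisfy a regularity condition, we also obtain a second-order multiplier rule whose extra term is an integral of $\sigma$ itself.

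## 1. Introduction

We study the problem

$$(\mathcal P)\qquad \text{minimize } f(z)\quad\text{subject to}\quad G(z)\in\mathbf Q,\quad H(z)=0,$$

in which $G$ takes values in $X=C(T,E)$ and

$$\mathbf Q=\{x\in X\mid x(t)\in Q(t)\ \ \forall t\in T\}.$$

Throughout, $T$ is a compact metric space, $E$ is a separable Banach space with closed unit ball $B$, and $Q$ is lower semicontinuous (lsc) with nonempty closed convex images.

Kawasaki [12] found that second-order necessary conditions for such problems contain an extra term. In the form given by Cominetti [7], this term is the support function $\delta^*$ of the set

$$T^2(x,d|\mathbf Q)=\{v\in X\mid \operatorname{dist}(x+\varepsilon d+\varepsilon^2v,\mathbf Q)=o(\varepsilon^2)\},$$

where $x\in\mathbf Q$ and $d$ belongs to the tangent cone $T(x|\mathbf Q)$. To use these conditions one must answer two questions in terms of the images $Q(t)$:

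(i) When is $T^2(x,d|\mathbf Q)$ nonempty?

(ii) What is its support function?

Kawasaki [13] treated the cone of nonnegative functions, and Cominetti and Penot [8] the positive cones of several function spaces. Páles and Zeidan [15] dealt with vector-valued constraints. For $u=(t,\xi)\in T\times E^*$, put

$$a(u)=\delta^*(\xi|Q(t))-\langle\xi,x(t)\rangle,\qquad b(u)=\langle\xi,d(t)\rangle,\tag{1.1}$$

$$\sigma(u)=\begin{cases}\min\Big\{0,\ \displaystyle\liminf_{\substack{u'\to u\\ a(u')>0,\ b(u')>0}}\frac{-b(u')^2}{4a(u')}\Big\}&\text{if }a(u)=b(u)=0,\\ +\infty&\text{otherwise.}\end{cases}\tag{1.2}$$

A lower limit over an empty set is $+\infty$. The function $\overline{\operatorname{co}}\,\sigma$ is obtained by taking first the convex hull in $\xi$ and then the lsc regularization in $(t,\xi)$.

**Theorem 1.1** ([15, Theorems 3.5 and 3.10, Corollary 3.9]). *Let $E=\mathbf R^r$ and let every $Q(t)$ have nonempty interior. Then $T^2(x,d|\mathbf Q)\ne\emptyset$ if and only if $\sigma>-\infty$. In that case the set consists of those $v$ for which $\langle\xi,v(t)\rangle\le\overline{\operatorname{co}}\,\sigma(t,\xi)$ for all $(t,\xi)$, and its support function is the integral functional of $\overline{\operatorname{co}}\,\sigma$.*

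Interiority excludes pointwise equality constraints, boundary conditions, and obstacles that touch. Without it the theorem is false. Take $T=[0,1]$, $Q(t)=[-t^2,t^2]$, $x=0$ and $d(t)=t$. Then $\sigma(t,\xi)\ge-|\xi|/4$. However, an element $v$ of the tangent set would satisfy $v(0)=0$ and also, as the points $t=\varepsilon/2$ show, $v(0)\le-1/4$.

We answer (i) and (ii) under the following standing assumption.

**(H)** *There are $\rho_0>0$ and a compact set $P\subset E$ such that $\rho_0B\subset Q(t)+P$ for all $t\in T$.*

This is no restriction if $\dim E<\infty$. It also holds if $\operatorname{int}\mathbf Q\neq\emptyset$, or if all images contain a fixed ball of a closed subspace of finite codimension. For a single convex set it is the compactly epi-Lipschitzian property of [3].

Put $\sigma_0=\sigma$ and $\sigma_{j+1}=\overline{\operatorname{co}}\,\sigma_j$, and let $c$ be the largest jump of the codimension of $Q(t)$. Our main result, Theorem 3.1, says that $\sigma_c$ answers (i) and $\sigma_{c+1}$ answers (ii). It holds for tangent sets of every order. Theorem 1.1 is the second-order, finite-dimensional case with codimension zero.

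Iterated lower limits of set-valued maps are Brown's *derived mappings* [4]. He showed that the $r$th derived mapping decides whether a convex-valued map into $\mathbf R^r$ has a continuous selection. Glaeser refinements of convex bundles also terminate after a number of steps bounded in terms of the ambient dimension [11]. Our Lemma 3.4 is a dimension count of the same kind. Its new feature is that, for tangent sets, the count depends only on the jump $c$. This is what permits infinite-dimensional images. For abstract higher-order tangent sets, see Penot [16].

Section 2 collects the tools, and section 3 proves the main theorem. In section 4 we determine exactly when the test in Theorem 1.1 remains valid, and we show that the indices $c$ and $c+1$ are optimal. Section 5 extends the multiplier rule of [15]. It ends with an example in which the new rule excludes nonoptimal points that the conditions based on second-order tangent sets accept.

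## 2. Preliminary results from convex analysis

The dual $E^*$ carries the weak* topology. Its unit ball $B^*$ is compact and metrizable, and convergent sequences in $E^*$ are bounded. Every $\mu\in X^*$ can be written as

$$\langle\mu,v\rangle=\int_T\langle\xi_\mu(t),v(t)\rangle\,d|\mu|(t),$$

where $|\mu|$ is a nonnegative Borel measure of mass $\|\mu\|$ and $\xi_\mu:T\to B^*$ is Borel measurable [9].

The lower limit of a family of sets consists of the points whose distance from these sets tends to zero. The derived mapping of a closed-valued map $F$ is $F'(t)=\liminf_{s\to t}F(s)$, where $s=t$ is allowed. Thus $F'\subset F$, the two maps have the same continuous selections, and $F$ is lsc exactly when $F'=F$.

The first lemma is standard. For $E=\mathbf R^r$, part (iii) is due to Rockafellar [17].

**Lemma 2.1.** *Let $F$ be lsc with nonempty closed convex images in $E$, and let $\mathbf F$ be the set of its continuous selections. Then:*

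(i) *$F(t)=\{v(t)\mid v\in\mathbf F\}$, and $\operatorname{dist}(y,\mathbf F)=\sup_t\operatorname{dist}(y(t),F(t))$ for $y\in X$;*

(ii) *the function $(t,\xi)\mapsto\delta^*(\xi|F(t))$ is sequentially lsc;*

(iii) *$\delta^*(\mu|\mathbf F)=\int_T\delta^*(\xi_\mu(t)|F(t))\,d|\mu|(t)$ for $\mu\in X^*$.*

*Proof.* By Michael's theorem [14], every such map has a continuous selection. For (i), apply this first to $F$ with one image replaced by one of its points, and then to the closure of the intersection of $F(t)$ with an open ball about $y(t)$. Part (ii) follows from (i).

In (iii), the inequality $\le$ is clear. Let $(v_i)$ be dense in $\mathbf F$ and put $g_i(t)=\langle\xi_\mu(t),v_i(t)\rangle$. Split $T$ into $n$ Borel sets, on the $i$th of which $g_i$ is the largest of $g_1,\dots,g_n$. Approximate their indicator functions in $L^1(|\mu|)$ by continuous partitions of unity $(\psi_i)$. Since $\sum\psi_iv_i\in\mathbf F$, we get $\int\max_{i\le n}g_i\,d|\mu|\le\delta^*(\mu|\mathbf F)$. Now let $n\to\infty$. □

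Fix $x\in\mathbf Q$, define $a$ by (1.1), and set

$$K(t)=\operatorname{cone}(Q(t)-x(t)),\qquad L(t)=\operatorname{cl}(K(t)-K(t)).$$

The subspace $L(t)$ does not depend on $x$. The map $L$ is lsc by Lemma 2.1(i).

**Lemma 2.2.** *There are $\gamma>0$ and a finite-dimensional subspace $M_0\subset E$ such that the following hold for every finite-dimensional subspace $M\supset M_0$ and every $t\in T$.*

(i) *$\|\xi\|\le\gamma\big(a(t,\xi)+\|\xi|_M\|\big)$ for all $\xi\in E^*$, and $B\subset\gamma\big(Q(t)-x(t)+B\cap M\big)$.*

(ii) *If $S+K(t)\subset S\subset E$ and $w\in M$, then $\operatorname{dist}(w,S\cap M)\le\gamma\operatorname{dist}(w,S)$.*

(iii) *The space $L(t)\cap M$ is spanned by $K(t)\cap M$, has dimension $\dim M-\operatorname{codim}L(t)$, and is lsc in $t$.*

*Proof.* (i) Choose a finite set $P_0$ with $x(T)+P\subset P_0+(\rho_0/2)B$, and let $M_0$ be its span. By (H),
$$(\rho_0/2)\|\xi\|\le a(t,\xi)+\delta^*(\xi|P_0).$$
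This gives the inequality. The inclusion is the same statement for the two closed convex sets with these support functions.

(ii) Let $u\in S$ and $\theta=\gamma\|w-u\|$. By (i), $w-u=\theta(q-x(t)+h)$ with $q\in Q(t)$ and $h\in B\cap M$. Hence $w-\theta h=u+\theta(q-x(t))$ lies in $S\cap M$.

(iii) By (i), $K(t)+M=E$, which gives the dimension. By (ii), the subspace $(K(t)-K(t))\cap M$ is dense in $L(t)\cap M$, so the two are equal. If $u_1-u_2\in M$ with $u_i\in K(t)$, choose $u\in K(t)$ with $u+u_2\in M$. Then $u_1-u_2=(u+u_1)-(u+u_2)$ is a difference of elements of $K(t)\cap M$. Lower semicontinuity follows from (ii) with $S=L(t)$. □

In particular, $\operatorname{codim}L(t)\le\dim M_0$. Define the *jump* of $Q$ by

$$c(t)=\operatorname{codim}L(t)-\liminf_{s\to t}\operatorname{codim}L(s)\ge0,\qquad c=\max_{t\in T}c(t).$$

We also need the set of normals

$$\mathcal N=\{(t,\xi)\mid a(t,\xi)=0\}=\{(t,\xi)\mid\xi\in N(x(t)|Q(t))\}.$$

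On $\mathcal N$ we have $\|\xi\|\le\gamma\|\xi|_{M_0}\|$, so convergent nets in $\mathcal N$ are eventually bounded. Consequently $\mathcal N$ is closed and locally metrizable. Lower semicontinuous regularizations of functions that equal $+\infty$ outside $\mathcal N$ can therefore be computed with sequences.

## 3. Tangent sets of second and higher order

Fix an integer $k\ge1$ and a set $I\subset(0,1]$ accumulating at $0$. From now on $\varepsilon$ ranges over $I$. Let $x_\varepsilon\in X$ satisfy

$$x_\varepsilon\to x\quad(\varepsilon\to0),\qquad x_\varepsilon(t)-x(t)\in L(t)\quad(t\in T).$$

Put

$$A_\varepsilon(t)=\frac{Q(t)-x_\varepsilon(t)}{\varepsilon^k},\qquad \mathbf A_\varepsilon=\frac{\mathbf Q-x_\varepsilon}{\varepsilon^k},\qquad\mathbf W=\liminf_{\varepsilon\to0}\mathbf A_\varepsilon .$$

For $k=2$, $I=(0,1]$ and $x_\varepsilon=x+\varepsilon d$, we have $\mathbf W=T^2(x,d|\mathbf Q)$. The union of these sets $\mathbf W$ over all null sequences $I$ is the outer second-order tangent set. The choice $x_\varepsilon=x+\varepsilon d_1+\dots+\varepsilon^{k-1}d_{k-1}$ gives the tangent set of order $k$. Nothing is lost by requiring $d_i(t)\in L(t)$, since otherwise that set is empty.

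Define

$$\sigma(t,\xi)=\inf\ \liminf_{n\to\infty}\frac{\delta^*(\xi_n|Q(t_n))-\langle\xi_n,x_{\varepsilon_n}(t_n)\rangle}{\varepsilon_n^k},\tag{3.1}$$

where the infimum is over all sequences $(t_n,\xi_n,\varepsilon_n)\to(t,\xi,0)$. Lemma 4.1 will show that this extends (1.2). The function $\sigma$ is positively homogeneous in $\xi$, and $\sigma(t,0)\le0$.

The quotient in (3.1) equals $\delta^*(\xi_n|A_{\varepsilon_n}(t_n))$. If it is bounded above, then $a(t_n,\xi_n)\to0$. Hence $(t,\xi)\in\mathcal N$, and $\limsup\|\xi_n\|\le\gamma\|\xi\|$ by Lemma 2.2(i). A diagonal argument now shows that $\sigma$ is lsc. Set

$$\sigma_0=\sigma,\qquad\sigma_{j+1}=\overline{\operatorname{co}}\,\sigma_j .$$

These functions decrease with $j$. They equal $+\infty$ outside $\mathcal N$, because $\mathcal N$ is closed and has convex sections.

**Theorem 3.1.** *Assume* (H), *and let $c$ be the jump of $Q$.*

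(i) *For each $j\ge0$, a function $v\in X$ belongs to $\mathbf W$ if and only if $\langle\xi,v(t)\rangle\le\sigma_j(t,\xi)$ on $T\times E^*$.*

(ii) *$\mathbf W\neq\emptyset$ if and only if $\sigma_c>-\infty$ on $T\times E^*$.*

(iii) *If $\mathbf W\ne\emptyset$, then $\sigma_{c+1}(t,\cdot)$ is the support function of $\{v(t)\mid v\in\mathbf W\}$, and*
$$\delta^*(\mu|\mathbf W)=\int_T\sigma_{c+1}(t,\xi_\mu(t))\,d|\mu|(t)\qquad(\mu\in X^*).$$

The proof uses three lemmas about the maps

$$F_0(t)=\liminf_{(s,\varepsilon)\to(t,0)}A_\varepsilon(s),\qquad F_{j+1}=F_j'.$$

Their images are closed convex subsets of $L(t)$, possibly empty. The first lemma relates them to the functions $\sigma_j$.

**Lemma 3.2.**

(i) *If $j=0$, or if $F_{j-1}$ has nonempty images, then*
$$F_j(t)=\{w\mid\langle\xi,w\rangle\le\sigma_j(t,\xi)\ \ \forall\xi\in E^*\}.$$

(ii) *If $F_j$ has nonempty images, then $\sigma_{j+1}$ is the lsc regularization of $\delta^*(\xi|F_j(t))$.*

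(iii) *$\sigma_0>-\infty$ if and only if $\operatorname{dist}(0,A_\varepsilon(t))$ is bounded for $t\in T$ and small $\varepsilon$. Likewise, $\sigma_{j+1}>-\infty$ if and only if $F_j$ has nonempty images and $\operatorname{dist}(0,F_j(t))$ is bounded on $T$.*

*Proof.* For a nonempty closed convex set $S$,

$$\operatorname{dist}(w,S)=\max_{\xi\in B^*}\big[\langle\xi,w\rangle-\delta^*(\xi|S)\big].$$

Recall that $T\times B^*$ is sequentially compact and that convergent sequences in $E^*$ are bounded. It follows that the distances from $w$ to $A_\varepsilon(s)$ tend to zero as $(s,\varepsilon)\to(t,0)$ exactly when $\langle\cdot,w\rangle\le\sigma(t,\cdot)$. It also follows that the distances from $0$ are bounded exactly when $\sigma>-\infty$. This proves (i) and (iii) for $\sigma_0$.

Suppose the formula in (i) holds for $j$. If $F_j(t)\neq\emptyset$, the lsc convex hull of the positively homogeneous function $\sigma_j(t,\cdot)$ is $\delta^*(\cdot|F_j(t))$. If $F_j(t)=\emptyset$, this hull has no continuous affine minorant and takes the value $-\infty$. Since $\sigma_{j+1}$ is the joint lsc regularization of these hulls, (ii) follows. When $F_j$ has nonempty images, the first paragraph applies to $F_j(s)$ in place of $A_\varepsilon(s)$, and gives (i) and (iii) for $\sigma_{j+1}$.

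Finally, if some $F_i$ has an empty image, take the least such $i$. Then $\sigma_{i+1}$, and every later function, takes the value $-\infty$. □

A *sequence of level $j$ at $t$* is a sequence $S_n=F_j(t_n)$ with $t_n\to t$, if $j\ge0$. For $j=-1$ it is a sequence $S_n=A_{\varepsilon_n}(t_n)$ with $(t_n,\varepsilon_n)\to(t,0)$. Thus $F_{j+1}(t)$ is the intersection of the sets $\liminf S_n$ over all sequences of level $j$ at $t$.

**Lemma 3.3.** *Let $(S_n)$ be a sequence of level $j\geq-1$ at $t$, and let $M\supset M_0$ be finite-dimensional.*

(i) *The sets $\liminf S_n$ and $F_{j+1}(t)$ are stable under addition of $K(t)$.*

(ii) *If $w\in M$ and $\operatorname{dist}(w,S_n)$ is bounded, then $\operatorname{dist}(w,S_n\cap M)\le2\gamma\operatorname{dist}(w,S_n)$ for large $n$.*

*Proof.* Let $u\in A_\varepsilon(s)$ and $y=x_\varepsilon(s)+\varepsilon^ku\in Q(s)$. By convexity,

$$u+\theta(q-y)\in A_\varepsilon(s)\qquad\big(q\in Q(s),\ 0\le\theta\le\varepsilon^{-k}\big).\tag{3.2}$$

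If $u$ stays bounded and $\varepsilon\to0$, then $y-x(s)\to0$ uniformly in $s$.

(i) Every element of $K(t)$ has the form $\theta(q(t)-x(t))$ with $q\in\mathbf Q$ and $\theta\ge0$. For $j=-1$, apply (3.2) with $q(t_n)$ and pass to the limit. For $j\ge0$, induction gives $S_n+\theta(q(t_n)-x(t_n))\subset S_n$, and we pass to the limit again.

(ii) For $j\ge0$, use (i) and Lemma 2.2(ii). For $j=-1$, once $\|y-x(s)\|\le1/(2\gamma)$, Lemma 2.2(i) gives $B\subset2\gamma(Q(s)-y+B\cap M)$. Repeat the proof of Lemma 2.2(ii), using (3.2) with $\theta=2\gamma\|w-u\|$. □

For a sequence of level $j$ at $t$, the sets $S_n\cap M$ have a subsequence that converges in the Painlevé–Kuratowski sense, possibly to the empty set [18, Theorem 4.18]. We call such a limit an *$M$-limit of level $j$ at $t$*. Lemmas 2.2 and 3.3 give three facts.

(a) $F_{j+1}(t)\cap M$ is the intersection of all $M$-limits of level $j$ at $t$.

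(b) Each of these limits is convex and stable under addition of $K(t)\cap M$.

(c) If $c(t)=0$, each of them lies in $L(t)$.

For (c), note that $L\cap M$ is lsc and has constant dimension near $t$, so it is continuous at $t$.

The next lemma is the main step.

**Lemma 3.4.** *Let $j\ge0$ and let $\Lambda$ be an $M$-limit of level $j$ at $t$. Then $F_j(t)\cap M\subset\Lambda$ in each of the following cases:*

(1) *$c(t)\le j$;*

(2) *$c(t)\le j+1$ and $\Lambda\not\subset L(t)$.*

*Proof.* In this proof every set is replaced by its intersection with $M$, and $M$ carries a Euclidean norm. We argue by induction on $j$, treating $j=0$ along the way.

Write $\Lambda=\lim F_j(t_n)$ and let $w\in F_j(t)$. Since $w+K(t)\subset F_j(t)\subset L(t)$ and $K(t)$ spans $L(t)$, there is a simplex $\Delta_0\subset F_j(t)$ with vertex $w$ and affine hull $L(t)$. In case (1), put $\Delta=\Delta_0$. In case (2), choose $p\in\Lambda\setminus L(t)$ and put $\Delta=\operatorname{conv}(\Delta_0\cup\{p\})$. In both cases $\Delta$ is a simplex, and its dimension $m$ satisfies

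$$\dim L(s)\le m+j\qquad\text{for $s$ near $t$}.\tag{3.3}$$

*Step 1.* There are $\eta_n\to0$ such that every limit $\Psi$ of level $j-1$ at $t_n$ is within distance $\eta_n$ of each vertex of $\Delta$. For the vertices of $\Delta_0$, this follows from the definition of $F_j(t)$ as a lower limit and from Lemma 3.3(ii). For $p$, it follows from $F_j(t_n)\subset\Psi$ and $\operatorname{dist}(p,F_j(t_n))\to0$.

Fix $z$ in the relative interior of $\Delta$. For large $n$, continuity of barycentric coordinates gives the following property:

(∗) Any $m+1$ points within $\eta_n$ of the respective vertices of $\Delta$ are affinely independent, and their convex hull contains the orthogonal projection of $z$ onto their affine hull.

Keeping the base point equal to $t_n$ produces a limit of level $j-1$ at $t_n$ that lies in $L(t_n)$. For $j\ge1$ this limit is $F_{j-1}(t_n)$. By (∗), $\dim L(t_n)\ge m$.

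*Step 2.* Suppose $\dim L(t_n)>m$. By (3.3), $c(t_n)\le j-1$, so $j\ge1$. Case (1) of the induction hypothesis and (a) give $F_j(t_n)=F_{j-1}(t_n)$. By Step 1 and convexity, $\operatorname{dist}(z,F_j(t_n))\le\eta_n$.

*Step 3.* Suppose $\dim L(t_n)=m$. Then $c(t_n)\le j$. Let $z_n$ be the orthogonal projection of $z$ onto $L(t_n)$. By (∗), every limit $\Psi$ of level $j-1$ at $t_n$ that lies in $L(t_n)$ contains $z_n$, and $\|z-z_n\|\le\eta_n$.

If $j=0$, there are no other limits, by (c). If $j\ge1$, case (2) of the induction hypothesis shows that every other limit contains $F_{j-1}(t_n)$, and hence contains $z_n$. Thus $z_n\in F_j(t_n)$ by (a).

In both steps $\operatorname{dist}(z,F_j(t_n))\le\eta_n$, so $z\in\Lambda$. Since $\Lambda$ is closed, $w\in\Delta\subset\Lambda$. □

*Proof of Theorem 3.1.* (i) By Lemma 2.1(i), $\operatorname{dist}(v,\mathbf A_\varepsilon)=\sup_t\operatorname{dist}(v(t),A_\varepsilon(t))$. Since $T$ is compact and $v$ is continuous, $\mathbf W$ is the set of continuous selections of $F_0$, and hence of every $F_j$. Lemma 3.2(i) gives the assertion for $j=0$. The function $\langle\xi,v(t)\rangle$ is linear in $\xi$ and continuous on $\mathcal N$. It therefore lies below $\sigma_j$ if and only if it lies below $\sigma_{j+1}$.

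Next we show that $F_c$ is lsc. Given $w\in F_c(t)$, choose $M\supset M_0$ containing $w$. By case (1) of Lemma 3.4 and by (a), $w\in F_{c+1}(t)$.

(ii) Necessity follows from (i). Suppose $\sigma_c>-\infty$, fix $t$, and take $M=M_0$. By Lemmas 3.2(iii) and 3.3(ii), there is $R$ such that every $M$-limit $\Psi$ of level $c-1$ at $t$ meets $RB$.

We claim that $\Psi$ meets $L(t)\cap RB$. This is clear if $\Psi\subset L(t)$, which by (c) is always so when $c=0$. Otherwise $c\ge1$, and Lemma 3.4 shows that $\Psi$ contains $F_{c-1}(t)\cap M$. This set is itself such a limit and lies in $L(t)$, which proves the claim.

The convex cone $K(t)\cap M$ spans $L(t)\cap M$. Hence it contains a point $u$ with

$$u-\big(L(t)\cap M\cap RB\big)\subset K(t)\cap M .$$

By (b), $u$ belongs to every $\Psi$, so $u\in F_c(t)$ by (a). Thus $F_c$ is lsc with nonempty images, and Michael's theorem gives $\mathbf W\ne\emptyset$.

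(iii) All the maps $F_j$ now have nonempty images. By Lemmas 3.2(ii) and 2.1(ii), $\sigma_{c+1}(t,\xi)=\delta^*(\xi|F_c(t))$. It remains to apply Lemma 2.1 to $F_c$. □

## 4. Comparison with known results

We first identify the function (3.1) in the second-order case.

**Lemma 4.1.** *If $k=2$, $I=(0,1]$ and $x_\varepsilon=x+\varepsilon d$ with $d\in T(x|\mathbf Q)$, then* (3.1) *coincides with* (1.2), *the lower limit being taken along sequences.*

*Proof.* The quotient in (3.1) is $(a-\varepsilon b)/\varepsilon^2$. Here $a\ge0$ is sequentially lsc and $b$ is sequentially continuous. Since $d$ is tangent, $b\le0$ wherever $a=0$. Hence $\sigma(u)=+\infty$ unless $a(u)=b(u)=0$, and in that case $\sigma(u)\le0$.

The quotient is nonnegative unless both $a$ and $b$ are positive. If they are, it is at least $-b^2/(4a)$, with equality at $\varepsilon=2a/b$. If $u_n\to u$ and $b(u_n)^2/a(u_n)$ stays away from zero, these values of $\varepsilon$ tend to zero, because $b(u_n)\to0$. □

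Thus Theorem 3.1 contains Theorem 1.1, and it shows that the same formulas hold whenever the codimension is locally constant. Under the hypotheses of Theorem 1.1, the set of second-order admissible variations studied in [15] is the interior of $T^2(x,d|\mathbf Q)$, so it is determined as well.

The next result gives the exact range of the test $\sigma>-\infty$. Call $q\in\mathbf Q$ a *relative interior point* if there is $\rho>0$ such that

$$q(t)+\rho\,(B\cap L(t))\subset Q(t)\qquad\text{for all }t\in T.$$

**Theorem 4.2.** *Under* (H), *the following are equivalent:*

(i) *$\mathbf Q$ has a relative interior point;*

(ii) *for all $x$, $k$, $I$ and $(x_\varepsilon)$ as in section 3, Theorem 3.1 holds with $0$ in place of $c$;*

(iii) *for all $x\in\mathbf Q$ and $d\in T(x|\mathbf Q)$, the condition $\sigma>-\infty$ implies $T^2(x,d|\mathbf Q)\ne\emptyset$.*

*Proof.* (i)⇒(ii). This follows the idea of [15, Lemma 3.8]. Let $\theta>0$, $w\in L(s)$ and $u\in A_\varepsilon(s)$, with $\|w-u\|\le\theta\rho/2$. With $y$ as in (3.2), put $h=(w-u)/\theta+y-x(s)\in L(s)$. For bounded $w$ and small $\varepsilon$ we have $\|h\|\le\rho$. Applying (3.2) to the point $q(s)+h$ gives

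$$w+\theta(q(s)-x(s))\in A_\varepsilon(s).\tag{4.1}$$

If $\sigma>-\infty$, Lemma 3.2(iii) allows us to take $w=0$ and one large $\theta$ for all $s$. Thus $\theta(q-x)\in\mathbf W$.

Now let $w\in F_0(t)$, and let $l$ be a continuous selection of $L$ with $l(t)=w$. For each $\theta>0$, (4.1) applies to $l(s)$ when $(s,\varepsilon)$ is near $(t,0)$. Hence $l(s)+\theta(q(s)-x(s))\in F_0(s)$ for $s$ near $t$. So $F_0$ is lsc, and the proof of Theorem 3.1(iii) works with $c=0$.

(ii)⇒(iii) is immediate.

(iii)⇒(i). Let $(q_i)$ be dense in $\mathbf Q$, and put $x=\sum\lambda_iq_i$, where $\lambda_i>0$, $\sum\lambda_i=1$ and $\sum\lambda_i\|q_i\|<\infty$. If $a(t,\xi)=0$, the numbers $\langle\xi,q_i(t)-x(t)\rangle$ are nonpositive and have weighted sum zero. Hence

$$(t,\xi)\in\mathcal N\quad\Longrightarrow\quad\xi\perp L(t).\tag{4.2}$$

So $K(t)$ is dense in $L(t)$. By Lemma 2.2(ii), the convex cone $K(t)\cap M_0$ is dense in $L(t)\cap M_0$, and thus equal to it. Since $K(t)+M_0=E$, we get $K(t)=L(t)$. By Baire's theorem,

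$$\rho(t):=\sup\{\rho\mid x(t)+\rho(B\cap L(t))\subset Q(t)\}>0.$$

Suppose (i) fails. Then there are distinct points $t_n\to t_0$ with $t_n\ne t_0$ and $\rho_n:=\rho(t_n)\to0$. Choose $h_n$ with $\|h_n\|\le2\rho_n$ such that $x(t_n)+h_n$ is a relative boundary point of $Q(t_n)$. Take a supporting functional at this point that has norm one on $L(t_n)$, and extend it to $\xi_n\in B^*$. Then

$$\langle\xi_n,h_n\rangle=a(t_n,\xi_n)\ge\rho_n .$$

We may assume $\xi_n\to\xi_0$.

Lemma 2.1(i) and cutoff functions give $u_n\in\mathbf Q-x$ with disjoint supports, $u_n(t_n)=h_n$ and $\|u_n\|\le3\rho_n$. The function $d=\sum\rho_n^{-1/2}u_n$ is continuous, and

$$\operatorname{dist}(x+\varepsilon d,\mathbf Q)\le\sup_n3\big(\varepsilon\sqrt{\rho_n}-\rho_n\big)_+\le\tfrac34\varepsilon^2 .$$

Thus $d\in T(x|\mathbf Q)$ and $\sigma>-\infty$.

On the other hand, taking $\varepsilon_n=2\sqrt{\rho_n}$ in (3.1) gives $\sigma(t_0,\xi_0)\le-1/4$. By (4.2), $\xi_0\perp L(t_0)$. So no $w\in L(t_0)$ satisfies $\langle\xi_0,w\rangle\le\sigma(t_0,\xi_0)$. Hence $T^2(x,d|\mathbf Q)=\emptyset$, contrary to (iii). □

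We now show that both indices in Theorem 3.1 are optimal, already for second-order tangent sets.

**Theorem 4.3.** *Let $T=[0,1]$ and $x=0$.*

(i) *For each $c\ge1$ there are a map $Q$ with images in $\mathbf R^c$ and jump $c$, and a tangent direction $d$, such that $\sigma_{c-1}>-\infty$ but $T^2(x,d|\mathbf Q)=\emptyset$.*

(ii) *For each $c\ge0$ there are a map $Q$ with images in $\mathbf R^{c+2}$ and jump $c$, and a tangent direction $d$, such that $T^2(x,d|\mathbf Q)\ne\emptyset$ but $\sigma_c\ne\sigma_{c+1}$.*

*Proof.* Fix $r\ge1$. Regard $\mathbf R^l$ as the span of $e_1,\dots,e_l$ in $\mathbf R^r$. A *word of rank $l$*, where $1\le l\le r+1$, is a tuple $\alpha=(n_2,\dots,n_l)$ of positive integers. The empty word has rank $1$. Put

$$\pi_1=1,\qquad\pi_i=n_2\cdots n_i,\qquad t_\alpha=\sum_{i=2}^l4^{-(n_2+\dots+n_i)}.$$

The points $t_\alpha$ form a compact set $S\subset[0,1]$. Points $t_\beta\ne t_\alpha$ converge to $t_\alpha$ exactly when the words $\beta$ eventually extend $\alpha$ and their entry $n_{l+1}$ tends to infinity.

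Let $Q=\mathbf R^r$ outside $S$, and let

$$Q(t_\alpha)=\begin{cases}\{0\},&l=1,\\ \{w\in\mathbf R^l\mid w_{l-1}\ge n_lw_l\ge0\},&2\le l\le r,\\ \{w\in\mathbf R^r\mid\pi_rw_r\ge-n_{r+1}^{-2}\},&l=r+1.\end{cases}$$

We have $Q(t_\alpha)\subset Q(t_\beta)$ whenever $\beta$ extends $\alpha$, so $Q$ is lsc. Put $d(t_\alpha)=-2e_r/\pi_{r+1}$ for words of rank $r+1$, and $d(t_\alpha)=0$ for the other words. This function is continuous on $S$. Extend it continuously to $T$.

For $l\le r$ we have $A_\varepsilon(t_\alpha)=Q(t_\alpha)$, while for $l=r+1$

$$A_\varepsilon(t_\alpha)=\Big\{w\ \Big|\ \pi_rw_r\ge1-\Big(1-\frac1{\varepsilon n_{r+1}}\Big)^2\Big\}.\tag{4.3}$$

Thus $\operatorname{dist}(0,A_\varepsilon(t))\le1$ for all $t$ and $\varepsilon$. So $d$ is tangent and $\sigma_0>-\infty$.

Outside $S$, and at words of rank $r+1$, every $F_j$ equals $\mathbf R^r$. For $l\le r$, set

$$H_\alpha=\{w\in\mathbf R^l\mid\pi_lw_l\ge1\},\qquad P_\alpha=Q(t_\alpha)\cap H_\alpha .$$

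We claim that

$$F_j(t_\alpha)=\begin{cases}Q(t_\alpha),&j<r-l,\\ P_\alpha,&j\ge r-l.\end{cases}\tag{4.4}$$

The set (4.3) contains $\{w\mid\pi_rw_r\ge1\}$, and equals it when $\varepsilon=1/n_{r+1}$. As words of rank $r+1$ approach $\alpha$, the product $\pi_r$ stays fixed if $l=r$ and tends to infinity if $l<r$. This proves (4.4) for $j=0$.

Assume (4.4) for $j$, and let $t_\beta\to t_\alpha$, where $\beta$ has rank $i$ with $l<i\le r$.

- If $i\ge l+2$, then $F_j(t_\beta)\supset P_\beta$ contains $w+e_{i-1}/\pi_{i-1}+e_i/\pi_i$ for every $w\in\mathbf R^l$. Since $\pi_{i-1}\to\infty$, these words impose no restriction on $F_{j+1}(t_\alpha)$.
- If $i=l+1$, then $Q(t_\beta)\supset Q(t_\alpha)$ and $P_\beta\to H_\alpha$. These words impose no restriction if $j<r-l-1$, and impose the restriction $w\in H_\alpha$ otherwise.

This proves (4.4) for $j+1$.

(i) Take $r=c$. The jump is $r$. For the empty word $P_\alpha=\emptyset$, so $F_{r-1}(0)=\emptyset$ and the tangent set is empty. If $r\ge2$, every image of $F_{r-2}$ contains a point of norm at most $2$, so $\sigma_{r-1}>-\infty$ by Lemma 3.2(iii). For $r=1$ we have already seen that $\sigma_0>-\infty$.

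(ii) Take $r=c+2$. Keep only the words with $n_2=1$, and redefine $Q=\mathbf R^r$ at all other points. The jump is now $r-2$, and (4.4) still holds for the remaining words. The lsc map $F_c$ has nonempty images, so the tangent set is nonempty.

At $t_*=t_{(1)}$ we have $F_c(t_*)=\{w\in\mathbf R^2\mid w_1\ge w_2\ge1\}$. Hence $\sigma_{c+1}(t_*,-e_1)=-1$.

By (3.1) and Lemma 3.2(ii), $\sigma_c$ is the lower limit of the support functions of the sets $A_\varepsilon(s)$ if $c=0$, and of the sets $F_{c-1}(s)$ if $c\ge1$. For $s=t_*$, these sets equal the cone $Q(t_*)$. For $s\ne t_*$, they contain lines parallel to $e_1$, so their support functions are $+\infty$ near $-e_1$. Therefore $\sigma_c(t_*,-e_1)=0$. □

## 5. Applications to optimization theory

We return to $(\mathcal P)$. Let $Z$ and $Y$ be Banach spaces, let $D\subset Z$ be open, and let $f:D\to\mathbf R$, $G:D\to X$ and $H:D\to Y$. Write $\Phi=(G,H)$ and $\mathbf K=\mathbf Q\times\{0\}$. Give $X\times Y$ the maximum norm, with unit ball $\mathbf B$. For an admissible point $\hat z$, put

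$$\mathcal R_\theta=\{\Phi(\hat z)+\Phi'(\hat z)w-\kappa\mid\|w\|\le\theta,\ \kappa\in\mathbf K\},\qquad\mathcal R=\bigcup_{\theta>0}\mathcal R_\theta .$$

We call $\hat z$ *regular* if:

(R1) $f$ is Lipschitz near $\hat z$, with Lipschitz modulus $\ell$ at $\hat z$;

(R2) $\Phi$ is strictly Fréchet differentiable at $\hat z$;

(R3) $\mathcal R$ has nonempty interior or lies in a closed hyperplane.

Condition (R3) holds in the setting of [15], where $\operatorname{int}\mathbf Q\ne\emptyset$ and $H'(\hat z)$ has closed range. It also holds under Robinson's condition $0\in\operatorname{int}\mathcal R$, used in [7].

Let $f^o$ denote Clarke's directional derivative [6]. As in [15], a direction $d\in Z$ is *critical* if

$$f^o(\hat z;d)\le0,\qquad G'(\hat z)d\in T(G(\hat z)|\mathbf Q),\qquad H'(\hat z)d=0.$$

Fix a set $I$ as in section 3. Let $\sigma$, $\mathbf A_\varepsilon$ and $\mathbf W$ correspond to $k=2$, $x=G(\hat z)$ and $x_\varepsilon=x+\varepsilon G'(\hat z)d$. We call $d$ *regular* if:

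(R4) $f^{oo}=\limsup_{\varepsilon\to0+}2\varepsilon^{-2}[f(\hat z+\varepsilon d)-f(\hat z)-\varepsilon f^o(\hat z;d)]$ is finite;

(R5) $\Phi''=\lim_{\varepsilon\to0+}2\varepsilon^{-2}[\Phi(\hat z+\varepsilon d)-\Phi(\hat z)-\varepsilon\Phi'(\hat z)d]$ exists;

(R6) $\sigma>-\infty$.

We do not assume $\mathbf W\neq\emptyset$. A finite nonnegative Borel measure $\nu$ on $\mathcal T=T\times B^*$ defines $\mu\in X^*$ by

$$\langle\mu,v\rangle=\int_{\mathcal T}\langle\xi,v(t)\rangle\,d\nu(t,\xi).\tag{5.1}$$

**Theorem 5.1.** *Assume* (H). *Let $\hat z$ be a regular local solution of $(\mathcal P)$ and let $d$ be a regular critical direction. Then there are $\lambda\ge0$, $y^*\in Y^*$, and a finite nonnegative measure $\nu$ on $\mathcal T$ carried by $\mathcal N$, with the following properties. If $\mu$ is given by* (5.1) *and $m=(\mu,y^*)$, then $(\lambda,m)\neq0$,*

$$\lambda f^o(\hat z;w)+\langle m,\Phi'(\hat z)w\rangle\ge0\qquad(w\in Z),\tag{5.2}$$

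$$\lambda f^{oo}+\langle m,\Phi''\rangle\ge2\int_{\mathcal T}\sigma\,d\nu .\tag{5.3}$$

*Moreover, whenever $\rho>0$ and $p+\rho\mathbf B\subset\mathcal R_\theta$,*

$$\rho\,\big(\nu(\mathcal T)+\|y^*\|\big)\le\langle m,p\rangle+\lambda\ell\theta .\tag{5.4}$$

**Remark 5.1.** Since $\nu$ is carried by $\mathcal N$, we have $\mu\in N(G(\hat z)|\mathbf Q)$. By Theorem 3.1(i),
$$\int\sigma\,d\nu\ge\delta^*(\mu|\mathbf W).$$
So Theorem 5.1 implies [15, Theorem 5.1] for metric $T$ and, for the present constraints, the condition of [7]. Estimate (5.4) bounds the mass of $\nu$, including the part that cancels in (5.1).

Abstract conditions that can be informative when the tangent sets are empty are due to Gfrerer [10] and to Christof and Wachsmuth [5]. They involve limits in the function space and come with sufficient counterparts. The contribution of (5.3) is its pointwise extra term; we make no claim of sufficiency.

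The proof uses a directional form of Robinson's stability theorem. Results of this type are known (see [1], [10]), and we include a short proof.

**Lemma 5.2.** *Assume* (R2), *and let $p+\rho\mathbf B\subset\mathcal R_1$ with $\rho>0$. There is $\eta>0$ with the following property. If $\kappa\in\mathbf K$, $s>0$,*

$$\max\{\|z-\hat z\|,\ \|\kappa-\Phi(\hat z)\|,\ s\}<\eta,\qquad\|\Phi(z)-\kappa+sp\|\le\rho s/2,$$

*then some admissible point $z'$ satisfies $\|z'-z\|\le s$.*

*Proof.* Write $\hat\kappa=\Phi(\hat z)$, $\Phi'=\Phi'(\hat z)$ and $R=\|\Phi'\|+\|p\|+\rho$. Choose $\eta<1$ so that $(1+R)\eta\le\rho/4$ and $\Phi-\Phi'$ is $(\rho/4)$-Lipschitz on the ball of radius $2\eta$ about $\hat z$. Put $s_i=2^{-i}s$, $z_0=z$ and $\kappa_0=\kappa$.

Suppose that $g_i=\Phi(z_i)-\kappa_i+s_ip$ satisfies $\|g_i\|\le\rho s_{i+1}$, as it does for $i=0$. Choose $\|w_i\|\le1$ and $\kappa_i'\in\mathbf K$ with

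$$\hat\kappa+\Phi'w_i-\kappa_i'=p-g_i/s_{i+1}.$$

Then $\|\kappa_i'-\hat\kappa\|\le R$. Define

$$z_{i+1}=z_i+s_{i+1}w_i,\qquad\kappa_{i+1}=\kappa_i+s_{i+1}(\kappa_i'-\kappa_i)\in\mathbf K.$$

These points satisfy $\|z_i-z\|\le s$ and $\|\kappa_i-\hat\kappa\|\le(1+R)\eta$. Substitution gives

$$g_{i+1}=\big[\Phi(z_{i+1})-\Phi(z_i)-s_{i+1}\Phi'w_i\big]+s_{i+1}(\kappa_i-\hat\kappa).$$

Hence $\|g_{i+1}\|\le\rho s_{i+2}$, and the construction continues. The points $z_i$ converge to some $z'$, and $\Phi(z')=\lim\kappa_i\in\mathbf K$. □

*Proof of Theorem 5.1.* For large $n$, let $\ell_n$ be the Lipschitz constant of $f$ on the open ball of radius $1/n$ about $\hat z$. Let $\varphi_n(w)$ be the supremum of $f^o(z;w)$ over that ball. Then $\varphi_n$ is sublinear, $|\varphi_n(w)|\le\ell_n\|w\|$, $\ell_n\to\ell$ and $\varphi_n(w)\to f^o(\hat z;w)$. By the mean value theorem [6], $f(z+w)-f(z)\le\varphi_n(w)$ when $z$ and $z+w$ lie in the ball.

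*Step 1.* We find $\varepsilon_n\to0$ in $I$, $\lambda_n\ge0$ and $m_n=(\mu_n,y_n^*)$ with $\lambda_n+\|m_n\|=1$ such that, uniformly for $\|w\|\le n$,

$$\lambda_n\big(\tfrac12f^{oo}+\varphi_n(w)\big)+\big\langle m_n,\tfrac12\Phi''+\Phi'w\big\rangle\ge\delta^*(\mu_n|\mathbf A_{\varepsilon_n})-O(1/n).\tag{5.5}$$

Suppose first that $\mathcal R$ lies in a closed hyperplane. Since $0\in\mathcal R$, some $m$ of norm one vanishes on $\mathcal R$. Then $m$ vanishes on the range of $\Phi'$, and its component $\mu$ vanishes on $\mathbf Q-x$, hence on $T(x|\mathbf Q)$ and on $\mathbf A_\varepsilon$. Choose the sign of $m$ so that $\langle m,\Phi''\rangle\ge0$, and take $\lambda_n=0$, $m_n=m$.

Now suppose $\operatorname{int}\mathcal R\ne\emptyset$. By the Robinson–Ursescu open mapping theorem [2, Theorem 2.70], some $\mathcal R_\theta$ with $\theta\ge1$ contains a ball. By convexity $\mathcal R_\theta/\theta\subset\mathcal R_1$, so $p+\rho\mathbf B\subset\mathcal R_1$ for some $p$ and $\rho>0$. For fixed $n$, consider the convex sets

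$$C_\varepsilon=\Big\{\big(\alpha,\ \tfrac12\Phi''+\Phi'w-(u,0)\big)\ \Big|\ \|w\|\le n,\ u\in\mathbf A_\varepsilon,\ \alpha\ge\tfrac12f^{oo}+\varphi_n(w)\Big\},$$

$$O=\{(\alpha,g)\mid\alpha<-(\ell_n+1)/n,\ \ \|g+p/n\|<\rho/(4n)\}.$$

They are disjoint for small $\varepsilon$. Indeed, let $(\alpha,g)$ be a common point, given by $w$ and $u$. Put

$$z=\hat z+\varepsilon d+\varepsilon^2w,\qquad\kappa=(x_\varepsilon+\varepsilon^2u,0)\in\mathbf K,\qquad s=\varepsilon^2/n.$$

By (R2), (R4), (R5) and criticality, uniformly for $\|w\|\le n$,

$$\Phi(z)-\kappa=\varepsilon^2g+o(\varepsilon^2),\qquad f(z)\le f(\hat z)+\varepsilon^2\alpha+o(\varepsilon^2).$$

For small $\varepsilon$, Lemma 5.2 gives an admissible $z'$ with $\|z'-z\|\le s$. Then $f(z')\le f(z)+\ell_ns<f(\hat z)$, which contradicts local optimality.

Choose such an $\varepsilon_n<1/n$ in $I$. Separating $C_{\varepsilon_n}$ from the open set $O$ gives (5.5).

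*Step 2.* By (R6) and Lemma 3.2(iii), the numbers $\delta^*(\mu_n|\mathbf A_{\varepsilon_n})$ are bounded below. By (5.5) with $w=0$, they are bounded above. Homogeneity in (5.5) therefore gives

$$\lambda_n\varphi_n(w)+\langle m_n,\Phi'w\rangle\ge-O(1/n)\|w\|\qquad(w\in Z).\tag{5.6}$$

Also,

$$\delta^*(\mu_n|\mathbf Q-x)=\varepsilon_n\langle\mu_n,G'(\hat z)d\rangle+\varepsilon_n^2\,\delta^*(\mu_n|\mathbf A_{\varepsilon_n})\to0.$$

It follows that $m_n\ge-\lambda_n\ell_n\theta-o(1)$ on $\mathcal R_\theta$. For any ball $p+\rho\mathbf B\subset\mathcal R_\theta$, this yields

$$\rho(1-\lambda_n)=\rho\|m_n\|\le\langle m_n,p\rangle+\lambda_n\ell_n\theta+o(1).\tag{5.7}$$

*Step 3.* Let $\nu_n$ be the image of $|\mu_n|$ under $t\mapsto(t,\xi_{\mu_n}(t))$. Pass to a subsequence along which $\lambda_n\to\lambda$ and $\nu_n\to\nu$ weakly. Then $\mu_n\to\mu$ weak*, with $\mu$ given by (5.1). Let $y^*$ be a weak* cluster point of $(y_n^*)$. We have $\nu(\mathcal T)+\|y^*\|\le1-\lambda$.

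Now (5.6) gives (5.2), and (5.7) gives (5.4). If $\operatorname{int}\mathcal R\neq\emptyset$, the limit of (5.7) excludes $(\lambda,m)=0$. In the other case $m_n$ is a constant sequence of norm one.

The function $\sigma$ is lsc and bounded below on the compact space $\mathcal T$. Let $\psi<\sigma$ be continuous on $\mathcal T$. By (3.1) and compactness, $\psi(t,\xi)\le\delta^*(\xi|A_{\varepsilon_n}(t))$ on $\mathcal T$ for large $n$. By Lemma 2.1(iii),

$$\int\psi\,d\nu=\lim\int\psi\,d\nu_n\le\liminf\delta^*(\mu_n|\mathbf A_{\varepsilon_n}).$$

Let $\psi$ increase to $\sigma$ and use (5.5) with $w=0$. This proves (5.3). In particular $\int\sigma\,d\nu<+\infty$, so $\nu$ is carried by $\mathcal N$. □

**Example.** Let $T=[0,1]$, $E=\mathbf R^2$, and $\phi_t(s)=t\sqrt{t^2+s^2}-t^2$. Note that $0\le\phi_t(s)\le s^2/2$. Define the lsc map

$$Q(t)=\{w\mid w_2\ge\phi_t(w_1)\}\quad(t>0),\qquad Q(0)=\mathbf R\times\{0\}.$$

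On $Z=\mathbf R\times C[0,1]$ with the maximum norm, consider the problem

$$\text{minimize }\int_0^1z(t)\,dt-\beta s^2\quad\text{subject to}\quad(s,z(t))\in Q(t)\ \ \forall t\in T.$$

For fixed $s$, the least value is

$$\tfrac13\big[(1+s^2)^{3/2}-|s|^3-1\big]-\beta s^2=\big(\tfrac12-\beta\big)s^2-\tfrac13|s|^3+O(s^4).$$

So the origin is a local solution exactly when $\beta<1/2$.

If $u\in X$ and $\|u\|\le\rho$, then

$$u=\big(0,\ u_2+\phi_{(\cdot)}(u_1)\big)-\big(-u_1,\ \phi_{(\cdot)}(u_1)\big).$$

Hence $\rho\mathbf B\subset\mathcal R_{\rho+\rho^2/2}$, and Robinson's condition holds. The critical directions are $(s,0)$.

For $s\ne0$, an element $v$ of the inner or outer second-order tangent set would satisfy $v_2(t)\ge s^2/2$ for $t>0$, and $v_2(0)=0$. Both sets are therefore empty. For $s=0$, the measure $(0,-dt)$ is a first-order multiplier. Thus the necessary conditions of [7] and [2, Theorem 3.45] hold for every $\beta$, while [15] does not apply.

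Now apply Theorem 5.1 with $d=(1,0)$. Since $(0,1/2)\in A_\varepsilon(t)$ for $t>0$ and $0\in A_\varepsilon(0)$, we have $\sigma\ge-1/2$ on $\mathcal T$. Here $\ell=1$. Taking $p=0$ and letting $\rho\to0$ in (5.4) gives $\nu(\mathcal T)\le\lambda$, so $\lambda>0$. Then (5.3) gives $-2\beta\lambda\ge-\lambda$. The theorem therefore excludes every $\beta>1/2$, which is the correct threshold.
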